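# A SHORT PROOF THAT CYCLIC SELECTION OF CANDIDATE DRUGS IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pharmaceutical research team must repeatedly decide whether to take its next candidate drug from a familiar series of compounds or from a new one. Charalambous and Gittins (2008) studied a discounted model with infinitely many exchangeable series and no feedback from clinical trials. They proved that it is optimal to take a fixed number of candidates from one series after another. We give a short, self-contained proof. The reward of a policy is proportional to the probability of winning a race, and conditioning on how the race ends shows that no policy beats the best cyclic one. Their theorem for the undiscounted finite model follows from the same representation.

*Keywords:* Pharmaceutical research; resource allocation; cyclic policy; restart; halting bandit

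*2020 Mathematics Subject Classification:* Primary 90B36; Secondary 90C40

## 1. Introduction

Few of the compounds that enter clinical trials reach the market, so a research project usually puts forward several. Each candidate drug, or *development compound (DC)*, belongs to a family of related molecules called a *lead series (LS)*. Staying with one LS saves time, but its members may share a fatal defect. The question is when to move on.

Charalambous and Gittins [3] answered this question for two simplified forms of a model due to Yu and Gittins [9]. Their main result, [3, Theorem 4], is that the discounted model has an optimal policy which is *cyclic*: it takes the same finite number of DCs from each LS and never goes back. Their proof starts from the existence of a stationary optimal policy for a semi-Markov decision process. It then determines the form of that policy through eleven lemmas, mostly interchange arguments and case analysis. Qu and Gittins [6] later studied forwards induction policies for candidate drug selection and reported that these perform well without always being optimal. We have seen only the abstract of [6], and we know of no proof of the cyclic theorem other than that in [3].

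The ideas used below have precedents in two other areas. In bandit theory it is standard to read a discount factor as a survival probability, and Sonin [7] expressed the Gittins index as a maximal reward per unit probability of termination. The closest work to ours is that of Cowan *et al.* [4] on finitely many bandits, where play stops as soon as one of them halts. They bound this ratio for a bandit whose play is interrupted by the best ratio under uninterrupted play. A related comparison underlies Weber's proof [8] of the index theorem. Banks and Sundaram [1] treated bandits with infinitely many arms, including identical arms that need never be recalled.

In the theory of restarts, Luby *et al.* [5] showed that a fixed cutoff minimizes the expected running time of a randomized algorithm. They did so by writing the cost of a strategy as an average of fixed-cutoff costs. Belan [2] studied restarts as a means of maximizing a probability of success.

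In this paper we convert both the discounting and the diminishing returns of [3] into chances of stopping. An averaging argument of the kind found in [4] and [5] then proves the cyclic theorem in a few lines. No interchange argument, index theorem, or existence theorem is needed.

## 2. Aims

We keep the numbering of the models in [3]. The values of the DCs are specified in Section 3.1.

**Model 2.** A total of $n$ DCs are selected, one at a time, from $m$ given LS. There is no discounting. The criterion is the *total expected reward (TER)*.

**Model 3.** Infinitely many DCs are selected, and the supply of LS is unlimited. The state records how many DCs each LS has provided. Each action, or *selection*, produces one DC in one of two ways.

- Try new LS until one yields a DC, discarding those that do not. The $j$th such selection opens the LS $S_j$ and takes time $K_jt_1$. The $K_j$ are independent, with $P(K_j=r)=p(1-p)^{r-1}$ for $r\ge1$.
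- Take a further DC from any LS already opened. This takes time $t_2$.

Here $0<p<1$ and $t_1,t_2>0$. The assumption $t_1>t_2$ made in [3] will not be needed. A DC obtained at time $t$ has its value discounted by $e^{-\gamma t}$, where $\gamma>0$. The criterion is the *total expected discounted reward (TEDR)*, starting with no LS open.

A *policy* may base each action on the earlier actions, their durations, and independent randomization. A *schedule* is a policy whose list of actions is fixed in advance. The *cyclic* schedule $L(k,\infty)$, for a positive integer $k$, takes $k$ DCs from $S_1$, then $k$ from $S_2$, and so on.

Our aim is to show that some cyclic schedule is optimal among all policies for Model 3. Section 3 expresses the reward as a probability. Section 4.1 applies this to Model 2, and Section 4.2, which does not depend on Section 4.1, proves the main theorem.

## 3. The value of a sequence of candidate drugs as a probability

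### 3.1. Assumptions and notation

The assumptions are those of [3, Section 3.1].

- The therapeutic target is achievable with probability $b>0$. If it is not, every DC fails.
- Given an achievable target, the LS are independently *good* with probability $c$, where $0<c<1$.
- DCs from good LS are independently *successful* with probability $\alpha>0$. All other DCs fail. We write $a=bc\alpha$.
- A successful DC with $r$ successful predecessors is worth $\lambda^rV$, where $V>0$ and $0<\lambda<1$. A failed DC is worth nothing.

These outcomes are independent of the search times and are not observed by the policy. It therefore makes no difference to the TER or TEDR whether a selection earns the value of its DC or, as in [3], the expectation of that value.

From now on, all probabilities are conditional on the target being achievable.

### 3.2. A race

We introduce two kinds of independent coin toss, both hidden from the policy.

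- A selection of duration $t$ is declared *late* with probability $1-e^{-\gamma t}$. In Model 2 we put $\gamma=0$, so that nothing is late.
- A successful DC is declared a *hit* with probability $1-\lambda$.

A selection is *decisive* if it is late, or its DC is a hit, or both. The race is decided by the first decisive selection, and it is *won* if that selection exists and is not late.

**Lemma 1.** *The TER or TEDR of any policy equals*
$$\frac{bV}{1-\lambda}\,P(\text{the race is won}).$$

*Proof.* Condition on the actions, their durations, and the successes. Suppose that a given DC is successful, has $r$ successful predecessors, and is obtained at time $t$. The race is won at this selection exactly when no selection up to and including it is late, none of the $r$ predecessors is a hit, and the DC itself is a hit. This has probability $e^{-\gamma t}\lambda^r(1-\lambda)$, which is $(1-\lambda)/V$ times the discounted value of the DC. For a failed DC both quantities are zero. Sum over the DCs and take expectations. The factor $b$ removes the conditioning on the target. ∎

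A DC from a good LS is not a hit with probability
$$\eta=1-(1-\lambda)\alpha\in(0,1).$$
Hence the probability that $k$ DCs from one LS include no hit is
$$f(k)=1-c+c\eta^k .$$

## 4. Optimal selection policies

### 4.1. Model 2 (undiscounted)

**Theorem 1** ([3, Theorem 3])**.** *A schedule for Model 2 is optimal if and only if the numbers of DCs that it takes from the $m$ LS differ by at most one.*

*Proof.* Any policy is a mixture of the finitely many schedules, so some schedule is optimal. By Lemma 1, a schedule taking $n_j$ DCs from the $j$th LS is optimal exactly when it minimizes $\prod_jf(n_j)$, the probability of no hit. The ratio
$$\frac{f(r+1)}{f(r)}=\eta+\frac{(1-\eta)(1-c)}{f(r)}$$
is strictly increasing in $r$, so $f(r+1)f(s-1)<f(r)f(s)$ whenever $s\ge r+2$. The $n_j$ of an optimal schedule therefore differ by at most one. All schedules with this property give the same product. ∎

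### 4.2. Model 3 (discounted)

#### 4.2.1. Background

For each $S_j$, generate in advance the durations, outcomes, and coin tosses of an infinite sequence of selections from it. These data are independent and identically distributed over $j$. A policy decides only which of the sequences to read next.

The first selection from an LS, and each later one, avoid being late with respective probabilities
$$\sigma=E[e^{-\gamma K_1t_1}]=\frac{pe^{-\gamma t_1}}{1-(1-p)e^{-\gamma t_1}},\qquad \beta=e^{-\gamma t_2}.$$
Both lie in $(0,1)$. The lateness indicators are independent of one another, of the goodness of the LS, and of the hits. In particular, any fixed infinite list of selections almost surely contains a decisive one.

We use the following notation, dropping the subscript $j$ for a typical LS.

- $T_j$: the position of the first decisive selection in the sequence belonging to $S_j$. It is almost surely finite.
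- $W_j$: the event that this selection is not late.
- $\pi_k=P(W\mid T\le k)$ for $k=1,2,\dots,\infty$. Thus $\pi_\infty=P(W)=\lim_{k\to\infty}\pi_k$.

#### 4.2.2. Optimal policy derivation

The next lemma is the main step.

**Lemma 2.** *Under any schedule, the probability of winning is a weighted average of the numbers $\pi_k$, $1\le k\le\infty$. Under $L(k,\infty)$ it equals $\pi_k$.*

*Proof.* Let $N_j\in\{0,1,\dots,\infty\}$ be the number of selections from $S_j$ that the schedule lists before the first decisive selection from any *other* LS. If the other LS supply no decisive selection, count all the selections from $S_j$. Since $N_j$ is determined by the other LS, it is independent of $(T_j,W_j)$.

The race is decided in $S_j$ exactly when $T_j\le N_j$, and it is then won exactly when $W_j$ occurs. The events
$$E_{jk}=\{N_j=k,\ T_j\le k\},\qquad j\ge1,\quad 1\le k\le\infty,$$
therefore partition the sample space, up to a null set. By independence,
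$$P(\text{the race is won})=\sum_{j,k}P(N_j=k)\,P(W_j,\ T_j\le k)=\sum_{j,k}P(E_{jk})\,\pi_k. \tag{1}$$
Under $L(k,\infty)$ every $N_j$ is $0$ or $k$, so all the weight falls on $\pi_k$. ∎

**Lemma 3.** *The sequence $\pi_1,\pi_2,\dots$ has a largest term, and that term exceeds $\pi_\infty$.*

*Proof.* The event $W$ can occur only in a good LS, so
$$P(W\mid T>k)\le P(\text{the LS is good}\mid T>k)=\frac{c\eta^k}{1-c+c\eta^k}\longrightarrow0 .$$
Now $\pi_\infty=P(W)$ is positive, and it is an average of $\pi_k$ and $P(W\mid T>k)$ with positive weights. Hence $\pi_k>\pi_\infty$ for large $k$. A convergent sequence with a term above its limit has a largest term. ∎

It remains to cover policies that randomize or react to the search times. The next lemma replaces the appeal in [3] to the theory of semi-Markov decision processes.

**Lemma 4.** *The probability of winning under any policy is an average of the probabilities of winning under schedules.*

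*Proof.* Put $K_j'=K_j$ if the first selection from $S_j$ is not late. Otherwise let $K_j'$ be a fresh draw from the distribution of $K_j$ given that this selection is not late. The conditional distribution of $K_j'$ is the same in both cases, so the sequence $(K_j')$ is independent of all the lateness and hit indicators.

Report the durations $K_j't_1$ to the policy in place of $K_jt_1$. No action changes until after a late selection, so the result of the race is unchanged. Given $(K_j')$ and the policy's own randomization, the actions now form a schedule, and the indicators keep their original distribution. ∎

#### 4.2.3. Optimal policy

**Theorem 2** ([3, Theorem 4])**.** *For Model 3 there is a finite $k$ for which the cyclic schedule $L(k,\infty)$ is optimal among all policies.*

*Proof.* By Lemma 3, some finite $k$ maximizes $\pi_k$ over $1\le k\le\infty$. By Lemmas 2 and 4, no policy wins with probability greater than $\pi_k$, and $L(k,\infty)$ wins with probability $\pi_k$. Apply Lemma 1. ∎

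This completes the proof of the main theorem. The rest of the section gives the optimal value and identifies the optimal schedules. For $k\ge1$,
$$P(T>k)=\sigma\beta^{k-1}f(k),\qquad P(W,\ T=k)=\sigma\beta^{k-1}c\eta^{k-1}(1-\eta). \tag{2}$$
Since $bc(1-\eta)=a(1-\lambda)$, the TEDR of $L(k,\infty)$ is
$$\frac{bV\pi_k}{1-\lambda}=\frac{aV\sigma\,\bigl(1-(\beta\eta)^k\bigr)}{(1-\beta\eta)\bigl(1-\sigma\beta^{k-1}f(k)\bigr)}.$$
Substituting for $\sigma$ gives the formula quoted at the end of [3, Section 4].

**Corollary 1.** *For Model 3, let $k^*$ be the least $k\ge1$ with $\pi_{k+1}\le\pi_k$. Then $L(k^*,\infty)$ is optimal. If $\pi_{k^*+1}<\pi_{k^*}$, it is the only optimal schedule.*

*Proof.* Lemma 3 shows that $k^*$ exists. Put $\rho_k=P(W\mid T=k+1)$ for $k\ge1$. The probability that $T=k+1$ and this selection is late is $(1-\beta)P(T>k)$. So (2) gives
$$\frac{\rho_k}{1-\rho_k}=\frac{\beta(1-\eta)}{1-\beta}\cdot\frac{c\eta^k}{f(k)},$$
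and $\rho_k$ is strictly decreasing. Also $\pi_{k+1}$ is an average of $\pi_k$ and $\rho_k$ with positive weights. If $\pi_{k+1}\le\pi_k$, it follows that $\rho_{k+1}<\rho_k\le\pi_{k+1}$, and hence that $\pi_{k+2}<\pi_{k+1}$. Thus $k^*$ maximizes $\pi_k$, and it is the only maximizer if $\pi_{k^*+1}<\pi_{k^*}$.

In that case an optimal schedule must put all the weight in (1) on $k^*$. Any finite list of selections has a positive probability of containing no decisive one. So a schedule that eventually stays in $S_j$ for ever has $P(N_j=\infty)>0$. Likewise, a schedule that leaves $S_j$ just after its $k$th selection from $S_j$ has $P(N_j=k)>0$, because the next selection may be late. An optimal schedule must therefore end every visit to an LS, and must do so when that LS has provided exactly $k^*$ DCs in total. Only $L(k^*,\infty)$ does this. ∎

## 5. Conclusions

In both models the reward is proportional to the probability of winning a race. For Model 2, optimizing it amounts to minimizing a product. For Model 3, the other LS impose on each LS a cutoff that is independent of its own outcomes. The chance of winning is therefore an average over cutoffs, and a cyclic schedule concentrates this average on the best one. The best cutoff is finite because an LS that goes a long time without a hit is almost certainly bad.

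The proof for Model 3 uses an unlimited supply of exchangeable LS, exponential discounting, geometrically diminishing values, and the absence of feedback from trials. We make no claim about the more detailed model of [9].
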